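# Causal Heterogeneity with Shared Donors: Minimax Rates and Adaptive Inference under Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many treated units are compared with one donor pool, the spread of their estimated effects combines true heterogeneity, sampling noise and counterfactual mismatch. Trace corrections remove the noise and leave the mismatch. We determine how accurately the standard deviation of the causal effects can be learned when the mismatch comes from $r$ latent factors of arbitrary strength. If the numbers of treated units and pre-treatment periods are at most proportional to the number of donors, we obtain the minimax rate for every profile of factor strengths. When all panel dimensions are of order $N$, the worst-case rate is $N^{-1/2-1/(8r+4)}$.

One confidence interval attains all these rates without knowing the strengths. Its coverage holds in finite samples and requires no factor model. The lower bounds hold even when the true donor and time weights are nearly uniform. We also prove that donor sharing imposes an error floor on every estimator, and we find its order when the post-treatment window is bounded.

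**Key Words:** synthetic difference-in-differences; donor sharing; treatment-effect heterogeneity; weak factors; adaptive confidence intervals.

## 1 Introduction

A policy adopted by many states, counties or firms yields one synthetic-control or synthetic difference-in-differences (SDID) estimate per adopter (Abadie et al., 2010; Arkhangelsky et al., 2021). Researchers want to know whether the underlying effects differ, by how much, and how much of the difference observed characteristics explain.

Hoshino and Nakakita (2026) account for the sampling dependence that a shared donor pool creates in these summaries. Their confidence statements concern the sampling center $\mu=\tau+b$, where $\tau$ is the vector of causal effects and $b$ is counterfactual mismatch. They treat $b$ by sensitivity analysis, and they note that their donor floor is not a lower bound over all estimators. This leaves open what the data can reveal about the dispersion of $\tau$ itself.

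An informal calculation with one factor shows what is involved. Take $n$ treated units, $m$ donors, $T$ pre-treatment periods and noise level $\sigma$. If untreated outcomes contain a term $\phi u_if_t$, the contrast for treated unit $g$ under time weights $\lambda$ has mean

$$\tau_g+\phi\,u_g(\bar f_{\rm post}-\lambda^\top f_{\rm pre}).$$

The second term has dispersion of order $\phi$ and looks like heterogeneity. Principal components cannot find the factor once $\phi$ is well below $\rho_\infty=\sigma(mT)^{-1/4}$ (Benaych-Georges and Nadakuditi, 2012).

The cross-product of the donors' pre-treatment outcomes with their post-treatment changes nevertheless has a mean proportional to $f_{\rm pre}$. Rescaling it gives time weights that balance the factor, while inflating the noise by about $\rho_\infty^2/\phi^2$. This is ruinous for a single effect, but a dispersion averages over $n$ units. If $\rho_0$ is the error without the factor, the analyst can choose between errors $\phi$ and $\rho_0\rho_\infty^2/\phi^2$. We prove that this trade-off, extended to several factors, is exactly the statistical limit.

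### 1.1 Contribution and scope

Our main result identifies the minimax error for the standard deviation of the effects. For factor strengths $\phi_1\ge\dots\ge\phi_r$, its order is

$$\min_{0\le k\le r}\Big\{\phi_{k+1}+\rho_0\prod_{j\le k}\big(1+\rho_\infty^2/\phi_j^2\big)\Big\},\qquad \phi_{r+1}=0 .$$

The same expression gives the detection boundary for homogeneity and the shortest possible length of a uniformly valid confidence interval. A single interval achieves it for all profiles. That interval uses the donors as a placebo group to bound the mismatch, and it remains valid when there is no factor structure.

We also show that estimating the dispersion of the sampling center can be polynomially suboptimal, and that adding treated units cannot compensate for a small donor pool.

We assume a common adoption date and either independent replicate panels or one Gaussian panel with known variance. The rates are sharp up to constants when $n,T\lesssim m$. For $n\gg m$, the worst-case rate is sharp when the post-treatment window is bounded, and otherwise we give bounds that differ by an explicit factor.

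### 1.2 Relation to existing work

Hoshino and Nakakita (2026) supply the targets, the donor-loading matrix and the use of a split-sample cross-product. Such products belong to the literature on unbiased variance components (Kline et al., 2020). Without mismatch, our problem reduces to estimating the norm of a Gaussian mean, whose fourth-root rate is classical (Baraud, 2002).

Factor-based intervals for unit-level effects rely on spectral estimates of the factors (Bai and Ng, 2021; Xia et al., 2024). Bordino et al. (2026) study linear functionals of the missing block. Armstrong et al. (2022) allow arbitrarily weak factors, with a regression coefficient as the target. For that target, Zhu (2019) shows that an interval valid under weak factors cannot match the usual strong-factor interval. Alexopoulos (2026) allows for counterfactual bias through a bound that is reported and not estimated. We know of no earlier minimax rate for the dispersion of causal effects when the factors cannot be estimated.

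Several tools are borrowed. The upper bound uses the residual polynomials of conjugate gradients (Blanchard and Krämer, 2010) and unbiased estimates of matrix polynomials, in the spirit of Kong and Valiant (2018). Confidence sets based on held-out error estimates appear in Robins and van der Vaart (2006), and extrapolating weights in Ben-Michael et al. (2021). The lower bound uses information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020), which we apply to a chain of linked factors. Exponents that depend on the number of latent components are familiar from mixture estimation (Wu and Yang, 2020).

## 2 Finite-Set Targets and a Replicated Panel

### 2.1 Targets

There are $n\ge2$ treated units, $m$ donors, $T$ pre-treatment periods and $T_1$ post-treatment periods. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Assumption 1 (Replicates).** We observe $J$ independent panels

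$$Y^{(j)}_{it}=F_{it}+\tau_{it}\mathbf 1\{i\text{ treated},\ t\text{ post}\}+\varepsilon^{(j)}_{it},$$

where $F$ and $(\tau_{it})$ are nonrandom. For a known $\sigma$ and every matrix $A$,

$$E\exp\langle A,\varepsilon^{(j)}\rangle\le\exp(\sigma^2\|A\|_F^2/2).$$

Within a replicate, the noise may be heteroskedastic and correlated across units and periods. Its covariance is bounded by $\sigma^2I$ and is otherwise unknown. Independent subsamples of survey microdata are a natural source of replicates. A single panel $Y$ with i.i.d. $N(0,\sigma_0^2)$ noise also suffices when $\sigma_0$ is known. For independent standard Gaussian matrices $Z^{(j)}$, the panels $Y+\sqrt J\sigma_0(Z^{(j)}-\bar Z)$ satisfy the assumption with $\sigma^2=J\sigma_0^2$.

**Definition 1 (Causal heterogeneity).** Let $\tau_g$ be the post-treatment average of $\tau_{gt}$. For a fixed orthogonal projection $H$ with $H\mathbf 1=0$, put

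$$S_H=(n^{-1}\tau^\top H\tau)^{1/2}.$$

Let $M$ be the centering matrix and let $H_Z$ project onto centered moderators. Then $S=S_M$ is the standard deviation of the effects, and $R^2=S_{H_Z}^2/S^2$ is the explained share.

### 2.2 Balancing conditions and factor strengths

Let $X_1^{(j)}$ and $X_0^{(j)}$ be the treated and donor pre-treatment blocks, each centered by rows and by columns. Let $y_1^{(j)}$ and $y_0^{(j)}$ contain the post-minus-pre differences of means, centered within each group. Write

$$EX_1^{(j)}=L_1,\qquad EX_0^{(j)}=L_0,\qquad Ey_1^{(j)}=M\tau+\ell_1,\qquad Ey_0^{(j)}=\ell_0 .$$

For $x\perp\mathbf 1$, the vector $y_1^{(j)}-X_1^{(j)}x$ contains the centered contrasts under time weights $T^{-1}\mathbf 1+x$. Its covariance, like that of its donor counterpart, is at most

$$\sigma^2(\kappa^2+\|x\|^2)I,\qquad\text{where}\quad \kappa^2=T^{-1}+T_1^{-1}.$$

Fix a known $K\ge1$.

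**Assumption 2 (Shared donors).** For some matrix $D$ with $\|D\|\le K\sqrt{n/m}$, we have $L_1=DL_0$ and $\ell_1=D\ell_0$.

Suppose that each treated row of $F$ is an intercept plus a convex combination of donor rows, with weight matrix $W$. If no donor receives total weight above $K^2n/m$, then Assumption 2 holds with $D=MW$. Thus $K$ measures how unevenly donors are reused.

**Assumption 3 (Time weights).** For some $x_*\perp\mathbf 1$ with $\|x_*\|\le K/\sqrt T$, we have $\ell_0=L_0x_*$.

This holds if the donors' post-treatment means equal a common intercept plus a convex combination of pre-treatment periods, with weights at most $K^2/T$.

**Definition 2 (Strengths and rate).** The $j$th factor strength is the $j$th singular value of $L_0/\sqrt{mT}$. Fix $r\ge1$ and put

$$\rho_0=\sigma\kappa n^{-1/4},\qquad \rho_\infty=\sigma(mT)^{-1/4}.$$

For a nonincreasing nonnegative sequence $\phi$, define

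$$\Lambda_k=\prod_{j\le k}\Big(1+\frac{\rho_\infty^2}{\phi_j^2}\Big),\qquad \rho(\phi)=\min_{0\le k\le r}\{\phi_{k+1}+\rho_0\Lambda_k\},$$

with $\Lambda_0=1$ and $\Lambda_k=\infty$ when $\phi_k=0$.

A *profile* is such a sequence with $\phi_{r+1}=0$. The class $\mathcal P(\phi)$ consists of the models that satisfy Assumptions 1–3 and whose $j$th strength lies in $[\phi_j/2,2\phi_j]$ for every $j$. Let $\mathcal P_r$ be the union over profiles. Treatment effects are unrestricted. The minimax error of a class is

$$\mathcal R(\mathcal P)=\inf\Big\{t:\ \inf_{\hat S}\sup_{P\in\mathcal P}P(|\hat S-S|>t)\le\tfrac14\Big\}.$$

We take $J=2r+5$ and fix a constant $\bar c\ge1$. Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ depend only on $r,K,\bar c$ and the stated error probabilities.

### 2.3 Krylov time weights

Our candidate weights use donor data alone. Write $X^{(j)}=X_0^{(j)}$ and $y^{(j)}=y_0^{(j)}$. Let $\zeta=C_0\sigma^2\sqrt{mT}$, where $C_0\ge1$ is sufficiently large in terms of $\bar c$ and the level $\alpha$. Define

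$$\hat G=\tfrac12\big(X^{(1)\top}X^{(2)}+X^{(2)\top}X^{(1)}\big)+\zeta I,\qquad x_0=\hat G^{-1}\bar X^\top y^{(3)},$$

where $\bar X=(X^{(1)}+X^{(2)})/2$. Starting from $d_0=y^{(4)}-X^{(4)}x_0$, compute

$$x_k=\hat G^{-1}X^{(2k+3)\top}d_{k-1}\quad(1\le k\le r),\qquad d_k=X^{(2k+4)}x_k\quad(1\le k<r).$$

If $\hat G$ is not positive definite, set every $x_k=0$. Each $x_k$ is orthogonal to $\mathbf 1$. The candidate space is

$$\mathcal V=\operatorname{span}(x_0,\dots,x_r).\tag{1}$$

The last two replicates, denoted $a$ and $b$, are kept for validation.

## 3 Shared-Donor Inference for Causal Heterogeneity

### 3.1 A donor placebo bound on mismatch

Apply the same time weights to the treated units and to the donors:

$$\hat S_H(x)=\Big[n^{-1}(y_1^{(a)}-X_1^{(a)}x)^\top H(y_1^{(b)}-X_1^{(b)}x)\Big]_+^{1/2},$$

$$\hat B(x)=\Big[m^{-1}(y_0^{(a)}-X_0^{(a)}x)^\top(y_0^{(b)}-X_0^{(b)}x)\Big]_+^{1/2}.$$

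The second statistic measures apparent heterogeneity among units that were never treated.

**Theorem 1 (Coverage without a factor model).** *Suppose Assumptions 1 and 2 hold. Let $\mathcal V\subset\mathbf 1^\perp$ be any subspace of dimension at most $q-1$ that is independent of the validation replicates. Put*

$$\Delta(x)=K\hat B(x)+3q\sqrt{2/\alpha}\;\sigma\,(n^{-1/4}+Km^{-1/4})\sqrt{\kappa^2+\|x\|^2}.$$

*With probability at least $1-\alpha$,*

$$|\hat S_H(x)-S_H|\le\Delta(x)\qquad\text{for every }x\in\mathcal V.$$

*Proof.* See Appendix A.1. ∎

The bound is simultaneous, so we may choose a minimizer $\hat x$ of $\Delta$ over $\mathcal V$ and report

$$\hat S_H(\hat x)\pm\Delta(\hat x).\tag{2}$$

Homogeneity is rejected when the interval for $H=M$ excludes zero.

### 3.2 The minimax rate for every strength profile

**Theorem 2 (Adaptive length).** *Suppose Assumptions 1–3 hold and $n,T\le\bar cm$. Let the strengths $\phi_j$ of $L_0$ satisfy*

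$$\sum_j\min\{1,(\phi_j/\rho_\infty)^4\}\le r.\tag{3}$$

*Use the space (1) and $q=r+2$. With probability at least $1-2\alpha$,*

$$|\hat S_H(\hat x)-S_H|\le\Delta(\hat x)\le C\rho(\phi).$$

*Proof.* See Appendix A.2. ∎

Condition (3) holds whenever $L_0$ has rank at most $r$. It also permits many small additional factors.

**Theorem 3 (Matching lower bound).** *Suppose $n\le\bar cm$ and $m,T\ge2r$. For every $\epsilon>0$ there is $c>0$ with the following property. For every profile $\phi$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P(\phi)$, with i.i.d. $N(0,\sigma^2)$ noise, such that:*

1. *$S=0$ under $\Pi_0$, and $S$ equals a constant $S_1\ge c\rho(\phi)$ under $\Pi_1$;*
2. *the two marginal laws of the data are within $\epsilon$ in total variation;*
3. *every model in either support is balanced exactly by convex donor weights in $[\frac1{2m},\frac3{2m}]$ and convex time weights in $[\frac1{2T},\frac3{2T}]$.*

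*Proof.* See Appendix B.3. ∎

It follows that a level-$\alpha$ test of homogeneity has power at most $\alpha+\epsilon$ at some model with $S\ge c\rho(\phi)$. The test based on (2) has power at least $1-2\alpha$ once $S>C\rho(\phi)$.

Likewise, any interval with coverage $1-\alpha$ on $\mathcal P(\phi)$ contains both $0$ and $S_1$, with probability at least $1-2\alpha-\epsilon$, at some model in that class. Interval (2) therefore has the shortest possible order of length, even among intervals that are told $\phi$ and need cover only on $\mathcal P(\phi)$.

**Corollary 1 (Minimax rates).** *Suppose $n,T\le\bar cm$ and $m,T\ge2r$. Uniformly over profiles,*

$$\mathcal R\{\mathcal P(\phi)\}\asymp\rho(\phi).$$

*The oracle order $\rho_0$ is attainable if and only if each factor satisfies $\phi_j\lesssim\rho_0$ or $\phi_j\gtrsim\rho_\infty$. Moreover,*

$$\mathcal R(\mathcal P_r)\asymp\rho_0+\rho_0^{1/(2r+1)}\rho_\infty^{2r/(2r+1)}.$$

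*Proof.* See Appendix B.4. ∎

If $n,m,T,T_1$ are all of order $N$, then $\rho_0\asymp\sigma N^{-3/4}$ and $\rho_\infty\asymp\sigma N^{-1/2}$. The worst-case rate is then

$$\sigma N^{-1/2-1/(8r+4)}.$$

Each additional factor changes the exponent. On the other hand, a factor whose strength is a fixed fraction of $\rho_\infty$ costs only a constant, even if principal components cannot find it.

In general, weak factors affect the rate exactly when $n\min(T,T_1)^2\gg mT$. In the regime $T\lesssim m$, this cannot happen with $n$ fixed.

### 3.3 Explained heterogeneity and the sampling center

The same rate governs the explained share.

**Corollary 2 (Explained share).** *Under the conditions of Corollary 1, the following hold on $\mathcal P(\phi)$.*

1. *The estimator $\min\{1,\hat S_{H_Z}(\hat x)^2/\hat S_M(\hat x)^2\}$, with $0/0=0$, is within $C\rho(\phi)/S$ of $R^2$ with probability at least $1-4\alpha$.*
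2. *If $1\le\operatorname{rank}H_Z\le cn$, then among models with $S\asymp\rho(\phi)$, every test of $R^2=1$ against $R^2\le3/4$ has worst-case error probabilities summing to at least $1-\epsilon$.*

*Proof.* See Appendix B.4. ∎

The weights in (2) may be far more variable than the true weights. To see why this helps, consider a comparison rule that produces time weights $T^{-1}\mathbf 1+\tilde x$ and a centered donor-weight matrix $\tilde D$. Applied to the noise-free panel, it returns

$$\mu=M\tau+\ell_1-L_1\tilde x-\tilde D(\ell_0-L_0\tilde x).$$

When the weights are fitted on separate data, a trace-corrected variance is conditionally unbiased for $\|\mu\|^2/n$.

Call the rule *dispersed* if $\|\tilde x\|\le K'/\sqrt T$ and $\|\tilde D\|_F\le K'\sqrt{n/m}$. Convex weights that are bounded by a constant multiple of the uniform weights have this property.

**Proposition 1 (Dispersed rules miss the causal target).** *Fix $K'$ and $\epsilon$. Let $r=1$ and $n,T\le\bar cm$, with $m,T$ sufficiently large. There is a profile $\phi_1\asymp\rho_\infty$ such that every dispersed rule, at some model in $\mathcal P(\phi)$, satisfies*

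$$S\asymp\rho_\infty,\qquad P\big(\|\mu\|/\sqrt n\le S/2\big)\ge1-\epsilon .$$

*The constants may depend on $K'$.*

*Proof.* See Appendix B.5. ∎

At this profile, (2) has error of order $\rho_0$. In the square panel it improves on the sampling center of any dispersed rule by a factor of order $N^{1/4}$.

### 3.4 The donor floor

We now allow arbitrarily many treated units.

**Theorem 4 (A floor for all estimators).** *Suppose $T\le\bar cm$ and $m,T\ge2r$. For every $n\ge2$,*

$$c\big(\rho_0+\kappa^{1/(2r)}\rho_\infty\big)\le\mathcal R(\mathcal P_r)\le C(\rho_0+\rho_\infty).$$

*The upper bound is attained by $\hat S_M(x_0)$. In particular, if $T_1$ is bounded, then*

$$\mathcal R(\mathcal P_r)\asymp\sigma\{n^{-1/4}+(mT)^{-1/4}\},$$

*with constants that also depend on the bound for $T_1$.*

*Proof.* See Appendices A.3 and B.6. ∎

The term involving $\rho_\infty$ does not decrease with $n$. It is at least of order $\sigma\kappa/\sqrt m$, the sampling error of a donor average, and is of larger order whenever $T/m\to0$ or $\kappa\to0$. In those cases the cost of learning the comparison exceeds the cost of the shared donor shock.

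## 4 Discussion

A bound on donor reuse makes counterfactual mismatch measurable. Under that bound, apparent heterogeneity among donors limits the spurious heterogeneity among treated units. Optimizing this placebo bound over a space of dimension at most $r+1$ gives the best possible rate for every strength profile.

Assumption 2 is substantive. A shock that is common to all replicates is part of $F$ and must satisfy it. When $K$ is uncertain, (2) can be reported over a range of values, much like the relative-magnitude analysis of Rambachan and Roth (2023).

Our constants are conservative, and we have not evaluated the procedure numerically. The lower bounds concern effects near homogeneity, so faster rates may be possible when $S$ is large. We have not closed the gap in Theorem 4 when both $n/m$ and $T_1$ diverge.

## Appendix A. Proofs of the Upper Bounds

Write $B(x)=\|\ell_0-L_0x\|/\sqrt m$ for the donor imbalance.

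### A.1 Proof of Theorem 1

Condition on $\mathcal V$, and let $Q$ have orthonormal columns spanning it. For $j\in\{a,b\}$, write

$$H\,[\,y_1^{(j)}/\kappa,\ -X_1^{(j)}Q\,]=Z+\Xi_j,$$

where $Z$ is the mean. There are at most $q$ columns, and each column of $\Xi_j$ has covariance at most $\sigma^2I$. Let $\Pi$ project onto the column space of $Z$. By independence,

$$E\|\Pi(\Xi_a+\Xi_b)\|_F^2\le2\sigma^2q^2,\qquad E\|\Xi_a^\top\Xi_b\|_F^2\le\sigma^4q^2n .$$

Put $e=\sigma q\sqrt{2/\alpha}\,n^{1/4}$. By Markov's inequality, these two norms are at most $2e$ and $e^2$, respectively, with probability at least $1-\alpha/2$. On that event, every vector $p$ satisfies

$$\big|\langle(Z+\Xi_a)p,(Z+\Xi_b)p\rangle-\|Zp\|^2\big|\le2e\|p\|\,\|Zp\|+e^2\|p\|^2 .$$

For $z,s\ge0$, the inequality $|t-z^2|\le2sz+s^2$ implies $|t_+^{1/2}-z|\le3s$. Indeed, $t_+^{1/2}\le z+s$, which settles the case $z\le3s$. Otherwise use $|t_+^{1/2}-z|\le|t-z^2|/z$.

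Taking $p=(\kappa,Q^\top x)$ gives, for all $x\in\mathcal V$,

$$\Big|\hat S_H(x)-\frac{\|H(\tau+\ell_1-L_1x)\|}{\sqrt n}\Big|\le3q\sqrt{2/\alpha}\,\sigma n^{-1/4}\sqrt{\kappa^2+\|x\|^2}.\tag{4}$$

The same argument for the donors gives, with probability at least $1-\alpha/2$,

$$|\hat B(x)-B(x)|\le3q\sqrt{2/\alpha}\,\sigma m^{-1/4}\sqrt{\kappa^2+\|x\|^2}.\tag{5}$$

Finally, Assumption 2 gives

$$\|\ell_1-L_1x\|/\sqrt n\le KB(x).\tag{6}$$

The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 2

Rescale so that $\sigma=1$. Write $L=L_0$, $X^{(j)}=L+E_j$ and $y^{(j)}=\ell_0+e_j$.

Each random bound in Steps 1 and 2 follows from a bound on an expectation, or a conditional expectation, and Markov's inequality. There are $O(r)$ such bounds, so the constants can be chosen to make all of them hold with probability at least $1-\alpha$. Those steps do not use $n\le\bar cm$.

**Step 1: the pilot.** For a fixed $m\times T$ matrix $Q$, each bilinear form of $Q^\top E_j$ in unit vectors is sub-Gaussian with variance proxy $\|Q\|^2$. A union bound over $1/4$-nets gives

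$$E\|Q^\top E_j\|^2\le C\|Q\|^2T.$$

The same argument gives $E\|E_j\|^2\le C(m+T)\le Cm$. Conditioning on $E_1$ then yields $E\|E_1^\top E_2\|^2\le CmT$.

Let $G=L^\top L+\zeta I$. Since $\|LG^{-1/2}\|\le1$,

$$E\|G^{-1/2}(\hat G-G)G^{-1/2}\|\le C\big(\sqrt{T/\zeta}+\sqrt{mT}/\zeta\big)\le CC_0^{-1/2},$$

where this $C$ depends only on $\bar c$. For large $C_0$ we may therefore assume

$$G/2\preceq\hat G\preceq3G/2.$$

Put $A=L\hat G^{-1/2}$ and $\Gamma=AA^\top$. By the min–max principle and (3), the ordered eigenvalues $\beta_j$ of $\Gamma$ satisfy

$$\beta_j\asymp\frac{\phi_j^2}{\phi_j^2+\rho_\infty^2},\qquad\|\Gamma\|\le2,\qquad\|\Gamma\|_F\le2\sqrt r.\tag{7}$$

Because $\ell_0=Lx_*$, direct substitution gives $\hat G^{1/2}(x_*-x_0)=h-h'$, where

$$h=\hat G^{-1/2}\big\{\zeta I+\tfrac12(X^{(1)\top}E_2+X^{(2)\top}E_1)\big\}x_*,\qquad h'=\hat G^{-1/2}\bar X^\top e_3 .$$

We have

$$E\|X^{(j)}G^{-1/2}\|^2\le2+Cm/\zeta\le C\sqrt{m/T}.$$

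Independence of the first two replicates therefore gives

$$E\|G^{-1/2}X^{(1)\top}E_2x_*\|^2\le CT\sqrt{m/T}\,\|x_*\|^2,$$

and the same holds with the indices exchanged. Also $\|\zeta G^{-1/2}x_*\|^2\le\zeta K^2/T$. Hence

$$\|h\|^2\le C\sqrt{m/T}=Cm\rho_\infty^2.\tag{8}$$

Given the first two replicates, $h'$ has mean zero and covariance at most $C\kappa^2\sqrt{m/T}\,I$. Since $\operatorname{tr}\Gamma\le\sqrt T\|\Gamma\|_F$,

$$\|h'\|^2\le C\kappa^2\sqrt{mT},\qquad\|Ah'\|^2\le C\kappa^2\sqrt{m/T}\operatorname{tr}\Gamma\le C\kappa^2\sqrt m.\tag{9}$$

Let $\eta=\ell_0-Lx_0=A(h-h')$. Using $T^{-1}\le\kappa^2$ and $\hat G\succeq\zeta I/2$, we obtain

$$\|\eta\|^2\le C\kappa^2\sqrt{mT},\qquad\|x_0\|^2\le C\kappa^2.\tag{10}$$

**Step 2: the iterates.** Condition on the first three replicates, and put $w_k=\hat G^{1/2}x_k$. The sequence $d_0,w_1,d_1,w_2,\dots$ has means

$$Ed_k=\Gamma^k\eta,\qquad Ew_k=A^\top\Gamma^{k-1}\eta.$$

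By (7) and (10), their squared norms are at most $C\kappa^2\sqrt{mT}$.

Each step of the sequence maps a vector $z\in\mathbb R^s$ to $(Q+N)z\in\mathbb R^t$, where $\{s,t\}=\{m,T\}$. The matrix $Q$ is $A$ or $A^\top$. The matrix $N$ is $E_j\hat G^{-1/2}$ or its transpose, for a replicate independent of $z$. For every fixed $v$,

$$\operatorname{Cov}(Nv)\preceq(2/\zeta)\|v\|^2I.$$

With $\Sigma=\operatorname{Cov}z$, it follows that

$$\operatorname{Cov}\{(Q+N)z\}\preceq Q\Sigma Q^\top+(2/\zeta)\big(\operatorname{tr}\Sigma+\|Ez\|^2\big)I_t .$$

Use $\operatorname{tr}\Sigma\le\sqrt s\,\|\Sigma\|_F$ and $\zeta\ge\sqrt{st}$. The Frobenius norm of the new covariance is then at most

$$4\|\Sigma\|_F+C\kappa^2\sqrt m.$$

By (10), $\|\operatorname{Cov}d_0\|_F\le C\kappa^2\sqrt m$. Induction gives the same bound for every $w_k$ with $k\le r$. Consequently,

$$E\|x_k\|^2\le(2/\zeta)\big(\sqrt T\,\|\operatorname{Cov}w_k\|_F+\|Ew_k\|^2\big)\le C\kappa^2,$$

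$$E\|Lx_k-\Gamma^k\eta\|^2=\operatorname{tr}(A^\top A\operatorname{Cov}w_k)\le\|\Gamma\|_F\|\operatorname{Cov}w_k\|_F\le C\kappa^2\sqrt m .$$

We may thus assume that, for $1\le k\le r$,

$$\|x_k\|\le C\kappa,\qquad\|Lx_k-\Gamma^k\eta\|\le C\kappa m^{1/4}.\tag{11}$$

**Step 3: a good candidate.** Fix $k\le r$ with $\Lambda_k<\infty$, and define

$$\pi(t)=\prod_{j\le k}(1-t/\beta_j)=1+\sum_{i=1}^kp_it^i,\qquad x=x_0-\sum_{i=1}^kp_ix_i\in\mathcal V.$$

By (7),

$$1+\sum_i|p_i|=\prod_{j\le k}(1+1/\beta_j)\le C\Lambda_k.$$

The polynomial vanishes at the first $k$ eigenvalues of $\Gamma$ and lies in $[0,1]$ at the others. Therefore

$$\|\pi(\Gamma)\|\le1,\qquad\|\pi(\Gamma)A\|\le\beta_{k+1}^{1/2}\le C\phi_{k+1}/\rho_\infty .$$

The imbalance of $x$ decomposes as

$$\ell_0-Lx=\pi(\Gamma)Ah-\pi(\Gamma)Ah'+\sum_ip_i(Lx_i-\Gamma^i\eta).$$

Bounds (8)–(11) give

$$B(x)\le C\phi_{k+1}+C\Lambda_k\kappa m^{-1/4},\qquad\|x\|\le C\Lambda_k\kappa .$$

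On the event of Theorem 1, inequality (5) and $n\le\bar cm$ imply

$$\Delta(\hat x)\le\Delta(x)\le C(\phi_{k+1}+\rho_0\Lambda_k).$$

Minimizing over $k$ proves the theorem. ∎

### A.3 Upper bound in Theorem 4

Keep $\sigma=1$ and take $\alpha=1/8$. If $L_0$ has rank at most $r$, then $\operatorname{tr}\Gamma\le2r$. Since $\kappa^2\le2$, bounds (8) and (9) give $B(x_0)\le C\rho_\infty$. Combining this with (4), (6) and (10) yields

$$|\hat S_M(x_0)-S|\le C(\rho_0+\rho_\infty)$$

with probability at least $3/4$, for every $n$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Two information inequalities

**Lemma B.1 (Information percolation).** *Put independent uniform signs $\varsigma_p$ on the vertices of a finite graph. On each edge $e=pp'$, observe*

$$Y_e=\sqrt{\lambda_e}\,\varsigma_p\varsigma_{p'}+N_e,$$

*where the $N_e$ are independent standard normal variables. For any two vertices $p,p'$, the quantity*

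$$I(p,p'):=E\big[E(\varsigma_p\varsigma_{p'}\mid Y)^2\big]$$

*is at most the probability that they are connected when each edge is opened independently with probability $\min(1,\lambda_e)$. The same holds if one vertex has its sign fixed at $+1$.*

*Proof.* Theorem 3.6 of Abbe and Boix-Adserà (2020; numbering of arXiv:1806.03227) gives this bound with opening probabilities $E[E(\varsigma_p\varsigma_{p'}\mid Y_e)^2]$. If $f_\pm$ are the $N(\pm\sqrt{\lambda_e},1)$ densities, that probability equals

$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2(1-e^{-\lambda_e/2})\le\lambda_e.\tag{12}$$

Connection probabilities increase with the opening probabilities. Fixing one sign leaves the joint law of the products and the observations unchanged. ∎

**Lemma B.2.** *If $Y=\vartheta+N$, where $\vartheta$ is bounded and $N\sim N(0,I)$ is independent of $\vartheta$, then*

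$$2\,\mathrm{KL}\{\mathcal L(Y)\,\|\,N(0,I)\}\le E\|E(\vartheta\mid Y)\|^2.$$

*Proof.* Let $\psi$ be the density of $Y$ relative to $N(0,I)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $2E\log\psi(Y)\le E\|\nabla\log\psi(Y)\|^2$. Here $\nabla\log\psi(Y)=E(\vartheta\mid Y)$. ∎

### B.2 A chain of factors

**Reduction.** Given centered $L_0,L_1,\ell_0,\ell_1,\tau$, let row $i$ of $F$ be an intercept plus the corresponding row of $L_0$ or $L_1$ before treatment. After treatment, let it be the same intercept plus the corresponding entry of $\ell_0$ or $\ell_1$. Set $\tau_{gt}=\tau_g$, and choose the intercepts so that each row of $EY^{(j)}$ sums to zero.

Each mean row is then a centered pre-treatment vector plus a multiple of $(-T^{-1}\mathbf 1,T_1^{-1}\mathbf 1)$. Under Gaussian noise, the replicate averages of $(X_0,X_1,y_0,y_1)$ are therefore sufficient. Their coordinates in orthonormal centered bases are independent. The variances are $\sigma^2/J$ for the matrices and $\sigma^2\kappa^2/J$ for the vectors.

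**Sign vectors.** A *block of size $s$* consists of $s$ vectors of the form $(\mathbf e_i-\mathbf e_{i'})/\sqrt2$ with disjoint supports. A *sign vector* on the block is a signed sum of these vectors, divided by $\sqrt s$. Choose:

- one treated block of size $n'=\lfloor n/2\rfloor$, with sign vector $z$;
- $r$ disjoint donor blocks of size $m'=\lfloor m/(2r)\rfloor$, with sign vectors $u_1,\dots,u_r$;
- $r$ disjoint time blocks of size $T'=\lfloor T/(2r)\rfloor$, with sign vectors $v_1,\dots,v_r$.

The vectors in each family are centered and orthonormal. Also $n'\ge n/4$, $m'\ge m/(4r)$ and $T'\ge T/(4r)$.

**The chain.** Fix indices $i\le k$ with $\phi_k>0$ and $\phi_i\le\delta\rho_\infty$, where $\delta\le1$ is a small constant. Let $\omega=1/(4\sqrt r)$ and $0\le\theta\le\omega\phi_k$. Define

$$L_0=\sqrt{mT}\sum_{j=1}^r\phi_ju_j\big(v_j+\tfrac14\mathbf 1\{i<j\le k\}\,v_{j-1}\big)^\top,$$

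$$x_*=\frac\omega{\sqrt T}\sum_{j=i}^k(-\tfrac14)^{j-i}v_j,\qquad D=\theta\sqrt{\frac nm}\;z\sum_{j=i}^k(-\tfrac14)^{k-j}\phi_j^{-1}u_j^\top .$$

The products $\ell_0=L_0x_*$, $L_1=DL_0$ and $\ell_1=D\ell_0$ telescope:

$$\ell_0=\omega\phi_i\sqrt m\,u_i,\qquad L_1=\theta\sqrt{nT}\,zv_k^\top,\qquad\ell_1=\omega\theta(-\tfrac14)^{k-i}\sqrt n\,z.\tag{13}$$

In the chosen bases, $L_0/\sqrt{mT}=\operatorname{diag}(\phi)(I+N/4)$ with $\|N\|\le1$. Its $j$th singular value therefore lies in $[3\phi_j/4,5\phi_j/4]$.

The entries of $D$ and $x_*$ are at most $1/(2m)$ and $1/(2T)$ in absolute value. Hence $m^{-1}\mathbf 1\mathbf 1^\top+D$ and $T^{-1}\mathbf 1+x_*$ are balancing weights with the bounds in Theorem 3. The entry bounds also give the norm bounds in Assumptions 2 and 3, so the model belongs to $\mathcal P(\phi)$.

Draw the signs of $z$, and of $u_j,v_j$ for $i\le j\le k$, independently and uniformly. Fix all other signs. Set $\tau=-\ell_1$, so that $y_1$ is pure noise, and call this prior $\Pi(\theta)$. Under it,

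$$S=\omega4^{i-k}\theta.$$

**The observation graph.** Arrange the random signs in layers

$$U_i,\ V_i,\ U_{i+1},\ \dots,\ U_k,\ V_k,\ Z,$$

and add a root with sign $+1$. Since the blocks are disjoint, every informative coordinate of the data is an edge observation as in Lemma B.1. The block $X_0$ joins consecutive layers from $U_i$ to $V_k$. The block $X_1$ joins $V_k$ to $Z$, and $y_0$ joins the root to $U_i$.

Let $\mathsf A$ be the matrix of the $\lambda_e$ between non-root vertices, and let $f$ be the vector of the $\lambda_e$ at the root. The block of $\mathsf A$ between consecutive layers $P,Q$ has a constant entry $\lambda$. Its norm is $\gamma_{PQ}=\lambda\sqrt{|P||Q|}$. With $\xi_j=\phi_j^2/\rho_\infty^2$, the definitions give

$$\gamma_{U_jV_j},\ \gamma_{V_{j-1}U_j}\le C\xi_j,\qquad\gamma_*:=\gamma_{V_kZ}\le\frac{C\theta^2\sqrt{nT}}{\sigma^2},\qquad\|f\|\le\frac{C\phi_i^2\sqrt m}{\sigma^2\kappa^2}.\tag{14}$$

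If $n\le\bar cm$, then $\gamma_*\le C\theta^2/\rho_\infty^2$. We can therefore choose $\delta$ so that every $\gamma$ is at most $1/4$, and then $\|\mathsf A\|\le1/2$.

Put $\mathsf G=\sum_{l\ge0}\mathsf A^l$. A self-avoiding path passes through the root at most once. Lemma B.1 and a union bound over such paths give

$$I(p,p')\le\mathsf G_{pp'}+(\mathsf Gf)_p(\mathsf Gf)_{p'}.$$

Let $g(P,Q)$ be the entry of $\mathsf G$ between the normalized indicator vectors of layers $P$ and $Q$. Summing the last inequality over two layers gives

$$\frac1{\sqrt{|P||Q|}}\sum_{p\in P,\,p'\in Q}I(p,p')\le g(P,Q)+\|f\|^2g(P,U_i)\,g(Q,U_i).\tag{15}$$

On the span of the layer indicators, $\mathsf A$ is tridiagonal with off-diagonal entries $\gamma$. Thus $g(P,Q)$ sums the weights of walks from $P$ to $Q$ along the line of layers, and $g(P,P)\le2$.

Suppose $P$ precedes $Q$, and let $P^+$ be the next layer. Splitting a walk at its last visit to $P$ gives $g(P,Q)\le2\gamma_{PP^+}\,g(P^+,Q)$. By induction,

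$$g(P,Q)\le2\prod_{\text{links between }P\text{ and }Q}2\gamma.\tag{16}$$

### B.3 Proof of Theorem 3

**Separation of order $\rho_0$.** Fix $L_0=\sqrt{mT}\sum_j\phi_ju_jv_j^\top$, and take $x_*=0$ and $D=0$. Compare $\tau=0$ with $\tau=\theta\sqrt n\,z$, where $z$ has uniform signs.

There are $n'$ informative coordinates, each with $\lambda\le C\theta^2/(\sigma\kappa)^2$. Lemma B.2 and (12) give

$$2\,\mathrm{KL}\le n'\lambda^2\le C\theta^4/\rho_0^4.$$

By Pinsker's inequality, $\theta=c\rho_0$ gives total variation at most $\epsilon$. This construction places no restriction on $n$.

**Reduction to a chain.** Let $k\ge0$ be the smallest index with $\phi_{k+1}\le\rho_0\Lambda_k$. It exists because $\phi_{r+1}=0$. If $k=0$, then $\rho(\phi)\le2\rho_0$, and the preceding construction suffices.

Otherwise $\phi_k>\rho_0\Lambda_{k-1}$. The terms with indices $k-1$ and $k$ in the definition of $\rho(\phi)$ give

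$$\rho(\phi)\le2\min\{\phi_k,\rho_0\Lambda_k\}.$$

If $\phi_k>\delta\rho_\infty$, then $\Lambda_k\le C$, and the preceding construction again suffices. In the remaining case, let $i\le k$ be the first index with $\phi_i\le\delta\rho_\infty$. Then

$$\rho(\phi)\le C\theta_0,\qquad\theta_0:=\min\Big\{\phi_k,\ \rho_0\prod_{j=i}^k\xi_j^{-1}\Big\}.$$

**The chain comparison.** Take $\Pi_0=\Pi(0)$ and $\Pi_1=\Pi(c\theta_0)$. The donor data and $y_1$ have the same joint law under both priors. Under $\Pi_0$, the block $X_1$ is independent noise.

Apply Lemma B.2 to $X_1$, conditionally on the other data, and then use (15) and (16):

$$\begin{aligned}2\,\mathrm{KL}&\le\frac{\gamma_*}{\sqrt{n'T'}}\sum_{p\in Z,\,p'\in V_k}I(p,p')\\&\le\gamma_*\big\{g(Z,V_k)+\|f\|^2g(Z,U_i)\,g(V_k,U_i)\big\}\\&\le C\gamma_*^2+C\Big(\gamma_*\|f\|\,\xi_i\prod_{j=i+1}^k\xi_j^2\Big)^2 .\end{aligned}$$

With $\theta=c\theta_0$, the bounds (14) give $\gamma_*\le Cc^2$. They also give

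$$\gamma_*\|f\|\,\xi_i\prod_{j=i+1}^k\xi_j^2\le C\,\frac{\theta^2}{\rho_0^2}\prod_{j=i}^k\xi_j^2\le Cc^2.$$

Here $C$ does not depend on $c$. Hence $\mathrm{KL}\le Cc^4$, and the total variation is at most $\epsilon$ for small $c$. Under $\Pi_1$, the standard deviation is $S_1=\omega4^{i-k}c\theta_0$, which is at least a constant multiple of $\rho(\phi)$. ∎

### B.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Changing each strength by a factor of at most two changes $\rho$ by a factor of at most $4^r$. Theorem 2 with $\alpha=1/8$ therefore gives the upper bound on $\mathcal P(\phi)$.

For the lower bound, take $\epsilon=1/4$ in Theorem 3. Any estimator then errs by at least $S_1/2$, with probability at least $3/8$, under one of the two priors.

The bound $\rho(\phi)\lesssim\rho_0$ holds exactly when some $k$ has $\phi_{k+1}\lesssim\rho_0$ and $\Lambda_k\lesssim1$. This is the stated condition for the oracle order.

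For the worst case, put

$$t=\max\{\rho_0,\ \rho_0^{1/(2r+1)}\rho_\infty^{2r/(2r+1)}\},$$

so that $\rho_0\max(1,\rho_\infty/t)^{2r}=t$. Choosing $k=\#\{j:\phi_j>t\}$ gives $\rho(\phi)\le(1+2^r)t$ for every profile. The profile $\phi_1=\dots=\phi_r=t$ has $\rho(\phi)\ge t$. Since the estimator in Theorem 2 does not depend on $\phi$, this proves the last claim. ∎

**Corollary 2.** The choice $\hat x$ does not depend on $H$. Apply Theorem 2 to $M$ and to $H_Z$. If $S$ exceeds a sufficiently large multiple of $\rho(\phi)$, the ratio bound follows from the two error bounds. Otherwise it holds trivially, because both ratios lie in $[0,1]$.

For part 2, use the priors of Theorem 3 with $\epsilon/2$. Under $\Pi_1$, we have $\tau=\pm S_1\sqrt n\,z$ with $S_1\asymp\rho(\phi)$. Let $z_0$ be a unit vector in the range of $H_Z$, and add $S_1\sqrt n\,z_0$ to $\tau$ under both priors. This translates the data by a fixed amount and preserves total variation.

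Under the first prior, $R^2=1$ and $S=S_1$. Under the second, $E\|H_Zz\|^2\le\operatorname{rank}(H_Z)/n'$. For small $c$, we therefore have $\|H_Zz\|\le1/2$ with probability at least $1-\epsilon/2$.

On that event, explained heterogeneity is at most $9S_1^2/4$, and unexplained heterogeneity lies in $[3S_1^2/4,S_1^2]$. Thus $R^2\le3/4$ and $S\asymp S_1$. ∎

### B.5 Proof of Proposition 1

Use $\Pi(\theta)$ with $i=k=1$, $\phi_1=c\rho_\infty$ and $\theta=\omega\phi_1$. Then $S=\omega^2\phi_1$ and $M\tau+\ell_1=0$. By (13),

$$\frac{\|\mu\|}{\sqrt n}\le\omega\phi_1\sqrt T\,|v_1^\top\tilde x|+(\omega+K')\phi_1\sqrt{m/n}\,\|\tilde Du_1\| .$$

Conditioning on the data $Y$ gives

$$E\,T(v_1^\top\tilde x)^2\le K'^2E\|E(v_1v_1^\top\mid Y)\|_F,$$

$$E\,\frac mn\|\tilde Du_1\|^2\le K'^2E\|E(u_1u_1^\top\mid Y)\|_F .$$

Apply (15) with $P=Q$, using $g\le2$. The expected squares of these two Frobenius norms are at most $(2+4\|f\|^2)/T'$ and $(2+4\|f\|^2)/m'$.

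By (14) and $\kappa^2\ge1/T$, we have $\|f\|^2\le Cc^4T$. Both expected squares are therefore at most

$$C(T^{-1}+m^{-1}+c^4).$$

For small $c$ and large $m,T$, Markov's inequality gives $\|\mu\|/\sqrt n\le S/2$ with probability at least $1-\epsilon$ under the prior. The same probability bound then holds at some model in its support. ∎

### B.6 Lower bound in Theorem 4

The term $\rho_0$ was obtained in Appendix B.3 for every $n$. For the other term, use the chain with $i=1$, $k=r$ and

$$\phi_1=\dots=\phi_r=\phi:=c\kappa^{1/(2r)}\rho_\infty,\qquad\theta=\omega\phi.$$

Now fix the signs of $v_r$ and $z$, and let $\bar\ell_1$ denote the vector $\ell_1$ in (13). Replace $x_*$ by $\varsigma x_*$, where $\varsigma$ is an independent uniform sign, and set $\tau=(1-\varsigma)\bar\ell_1$.

The treated data have fixed means $L_1$ and $\bar\ell_1$, so they carry no information about $\varsigma$. The two values of $\varsigma$ give $S=0$ and $S=2\omega^24^{1-r}\phi$.

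In the donor graph, the former root now carries the sign $\varsigma$ and is joined to $U_1$ with weights $f$. The known layer $V_r$ acts as a new root. Combining the $T'$ observations at each vertex of $U_r$ gives constant weights $f'$ to this root, with

$$\|f'\|\le C\phi^2T\sqrt m/\sigma^2.$$

The remaining layers are $U_1,V_1,\dots,U_r$. Their links satisfy $\gamma\le1/4$ for small $c$, whatever the value of $n$. With $\xi=\phi^2/\rho_\infty^2$, Lemma B.1, (14) and (16) give

$$E\big[E(\varsigma\mid Y)^2\big]\le f^\top\mathsf Gf'\le C\|f\|\,\|f'\|\,\xi^{2r-2}\le C\xi^{2r}/\kappa^2=Cc^{4r}.$$

The total variation between the laws of the data given $\varsigma=1$ and $\varsigma=-1$ equals $E|E(\varsigma\mid Y)|$. It is at most $1/4$ for small $c$. The testing argument of Appendix B.4 gives $\mathcal R(\mathcal P_r)\gtrsim\kappa^{1/(2r)}\rho_\infty$. ∎
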